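\documentclass{article}
\usepackage{algorithm, algorithmic}
\usepackage{amsthm, amsmath, amssymb, mathtools}
\usepackage[numbers]{natbib}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\innr}[1]{\langle#1\rangle}
\newcommand{\xs}{x^{\star}}
\newcommand{\ys}{y^{\star}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[theorem]
\newtheorem{remark}{Remark}

\begin{document}

\title{Bounding Accelerated Methods by Counting Inner Products:\\
Tight Lower Bounds for Ridge Regression and Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Accelerated variance reduction trains a regularized linear model on $n$ samples with
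condition ratio $\kappa\ge n$ in $O(\sqrt{n\kappa})$ steps per digit of accuracy. Oracle
lower bounds do not show that this is necessary, because $O(n)$ gradient calls reveal such a
problem completely. We prove that it is necessary when inner products are counted. For every
large value of $\kappa/n$, once the sample size and the dimension are large enough, any
randomized method that works with linear combinations and inner products needs
$\Omega(\sqrt{n\kappa})$ inner products per digit for ridge regression and for logistic
regression. Memory and scalar computation are unrestricted. This follows from a result on
linear systems: solving an $m\times m$ positive definite system of condition number $Q$ to
accuracy $\epsilon$ takes $\Omega(m\sqrt Q\log\frac1\epsilon)$ adaptive, exact linear
measurements of the matrix when $m\ge\mathrm{poly}(Q/\epsilon)$. The bound is asymptotically
within a factor $2$ of the Chebyshev iteration, and it covers all coordinate and
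derivative-free methods on quadratics. For the random matrices behind the bound, we determine
the smallest achievable error after any number of measurements, up to a term that vanishes as
$m$ grows.
\end{abstract}

\section{Introduction}

We study the cost of training a regularized linear model,
\begin{equation}\label{prob}
\min_{x\in\R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad
f_i(x)=\phi_i(\innr{a_i,x})+\frac\mu2\norm{x}^2 .
\end{equation}
Here $a_1,\dots,a_n\in\R^d$ are the data, the losses $\phi_i$ are known convex functions, and
every $f_i$ is $L$-smooth. We write $\kappa=L/\mu$ and let $\xs$ be the minimizer. Ridge
regression and logistic regression are the standard examples, and they are the problems on
which finite-sum methods are usually tested.

Accelerated variance-reduced methods solve \eqref{prob} in
$O((n+\sqrt{n\kappa})\log\frac1\epsilon)$ steps. Zhou, So and Cheng \cite{ZSC} improved the
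constant in this bound. When $\kappa\gg n$, their method BS-Point-SAGA contracts by about
$\exp(-2/\sqrt{n\kappa})$ per step. How much further can one go?

The term $\sqrt{n\kappa}$ is commonly called optimal, on the strength of oracle lower bounds
for general convex components \cite{LZ,WS}. These bounds do not apply to \eqref{prob}, and no
bound in that oracle model can. In ridge or logistic regression a constant number of calls to
$f_i$ reveals $a_i$, so the whole problem is known after $O(n)$ calls. The remaining steps are
spent on computing with data that have already been seen.

We therefore count something else. A step of an incremental method on \eqref{prob} evaluates a
few numbers of the form $\innr{a_i,x}$ and then forms a few linear combinations of stored
vectors. We charge for the inner products and allow everything else for free. All stored
vectors are combinations of the data, so an inner product is one linear measurement of the
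Gram matrix $(\innr{a_i,a_j})_{ij}$. Ridge regression is a linear system in that matrix. This
leads to a question of independent interest: how many adaptive linear measurements of a
positive definite matrix $H\in\R^{m\times m}$ are needed to solve
\begin{equation}\label{quad}
\min_{y\in\R^m}\ \tfrac12\innr{y,Hy}-\innr{b,y}\ ?
\end{equation}
A matrix--vector product consists of $m$ measurements, so $O(m\sqrt Q\log\frac1\epsilon)$
suffice at condition number $Q$. Lower bounds on matrix--vector products do not supply the
factor $m$. A method that may change direction after every single number is much more
flexible than one that must ask for $m$ numbers along the same vector.

Our contributions are the following.
\begin{itemize}
\item For a Gaussian random matrix $H$, we find the smallest error achievable with $T$
measurements, up to a term that vanishes as $m\to\infty$. It is given by a linear recurrence
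of order $m$, and cyclic partial-derivative queries attain it (Theorem~\ref{thm:curve} and
Proposition~\ref{prop:tight}).
\item Problem \eqref{quad} requires about $\frac18m\sqrt Q\log\frac1\epsilon$ measurements in
the worst case, where the Chebyshev iteration uses about $\frac14m\sqrt Q\log\frac1\epsilon$
(Theorem~\ref{thm:quad}). Exact function values and partial derivatives are special
measurements, so the bound holds for them.
\item Ridge regression and logistic regression require
$\Omega(\sqrt{\min\{n,d\}\kappa})$ inner products per digit (Theorem~\ref{thm:ridge} and
Proposition~\ref{prop:logistic}). For ridge regression with $d\ge n$, no method can guarantee
a contraction faster than $\exp(-6/\sqrt{n\kappa})$ per inner product. The exponent of
BS-Point-SAGA can thus be improved by a factor of at most about $3$.
\end{itemize}
The lower bounds hold for randomized and fully adaptive methods with exact real arithmetic.
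They require the matrix size $m$ to be at least polynomially large in $Q$ and $1/\epsilon$.
For \eqref{prob}, $m$ is of order $\min\{n,d\}$ and $Q$ is of order $\kappa/m$.

Section~\ref{sec:lemmas} introduces the hard distribution and three lemmas that carry the
argument. Section~\ref{sec:quad} treats problem \eqref{quad}, and Section~\ref{sec:sum}
treats problem \eqref{prob}. All proofs are in the appendices.

\subsection{Notations and Definitions}

We write $\norm{\cdot}$ for the Euclidean norm of a vector and the operator norm of a matrix.
Matrices carry the inner product $\innr{A,B}=\tr(A^\top B)$ and the norm $\norm{\cdot}_F$.
The standard basis vectors are $e_i$, logarithms are natural, and $z_+=\max\{z,0\}$. The
letters $C,c$ denote positive absolute constants that may change from line to line. For
problem \eqref{quad} we put $\ys=H^{-1}b$ and
\[
\err(y)=\norm{y-\ys}^2/\norm{\ys}^2 .
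\]

A \emph{measurement method} with budget $T$ knows $b$ and the distribution of $H$. At step
$t=1,\dots,T$ it selects a symmetric matrix $M_t$ and receives $\innr{M_t,H}$ exactly. It then
returns a vector $\hat y$. The matrices $M_t$ and the output are arbitrary measurable
functions of a random seed and the earlier answers.

A \emph{vector method} for \eqref{prob} with budget $T$ knows $n,d,L,\mu$ and the losses. It
has an unlimited supply of registers that hold vectors in $\R^d$, and it starts with
$a_1,\dots,a_n$ in registers. It may store any linear combination of registers, and it may do
any randomized computation on scalars. At most $T$ times, it may evaluate the inner product of
two registers. It returns a register $\hat x$. Examples, when started at $0$, are SVRG, SAGA,
SDCA, Katyusha, Point-SAGA, all the methods of \cite{ZSC}, conjugate gradients and L-BFGS.
Any rule for sampling, step sizes or restarts based on inner products may be added to them.

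\subsection{Related Work}

The rate $O((n+\sqrt{n\kappa})\log\frac1\epsilon)$ was reached up to logarithms by
accelerated SDCA \cite{SZ}, and then by direct methods \cite{LZ,Defazio,Katyusha,ZSC}. For
least squares, Agarwal et al.\ \cite{AKKLNS} replaced $\sqrt{n\kappa}$ by $\sqrt{d\kappa}$, up
to logarithms. This shows that the structure of \eqref{prob} can be used to beat the general
oracle bound. Derezi\'nski and Sidford \cite{DS} give finer bounds in terms of the spectrum.

Lower bounds for general finite sums are known for deterministic methods \cite{AB}, for
randomized methods under a span condition \cite{LZ}, and for all randomized methods
\cite{WS}. Their hard components are not linear predictors. The closest result for
\eqref{prob} is due to Arjevani and Shamir \cite{AS}. They prove a bound of order
$\sqrt{n\kappa}\log\frac1\epsilon$ for oblivious dual coordinate methods, whose schedule may
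not depend on the instance. Lee and Sidford \cite{LS} prove a lower bound for randomized
coordinate methods under a span condition.

For \eqref{quad} with matrix--vector queries, the deterministic lower bound is classical
\cite{NY}. Randomized methods were treated with random matrices in
\cite{SER,Simchowitz,BHSW}; see also \cite{DEM}. Scalar queries to a matrix are studied in
\cite{RWZ}. Kacham and Woodruff \cite{KW} consider general linear measurements for low-rank
recovery and bound the number of adaptive rounds. In our model every measurement is its own
round. For derivative-free optimization, accelerated upper bounds appear in \cite{NS}, and
lower bounds for quadratics with noisy values appear in \cite{Shamir}. We know of no earlier
lower bound of order $m\sqrt Q$ for quadratics that holds for unrestricted randomized methods
with exact scalar queries.

Several of our tools are borrowed. Conditioning a Gaussian matrix on adaptive linear queries
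is standard \cite{SER,KW}. Celentano, Montanari and Wu \cite{CMW} showed that an explicit
recursion is optimal among first-order methods on Gaussian data, and Lemma~\ref{lem:posterior}
is a statement of that kind for scalar queries. The dyadic decomposition in
Appendix~\ref{app:delay} is the Rademacher--Menshov argument.

\section{Tracking the Posterior Mean}\label{sec:lemmas}

Let $W$ be an $m\times m$ matrix from the Gaussian orthogonal ensemble. It is symmetric, and
its entries on and above the diagonal are independent centered normals, with variance $2/m$ on
the diagonal and $1/m$ elsewhere. Fix $\zeta\in(0,1)$ and a unit vector $b$, and let
\begin{equation}\label{hard}
H=(1+\zeta^2)I-\zeta W .
\end{equation}
For large $m$ the spectrum of $H$ fills the interval $[(1-\zeta)^2,(1+\zeta)^2]$. Given a
budget $T$, put
\[
\delta=1-\zeta,\qquad \nu=\frac1{1-\zeta^2},\qquad s=\frac Tm,\qquad
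\beta=\frac{\log^2(2m)}{\delta^{5}}\sqrt{\frac{1+s}{m}} .
\]
The number $\nu$ is the typical value of $\norm{\ys}^2$. The number $\beta$ controls all error
terms, and it tends to $0$ when $m\to\infty$ with $\zeta$ and $s$ fixed. In this section we
assume $\beta\le c_0$ for a small absolute constant $c_0$. The three lemmas below are proved
in Appendix~\ref{app:lemmas}.

Since $\ys$ is not integrable, we work with a truncated version:
\[
v=Gb,\qquad G=g(W),\qquad g(w)=\frac{1}{1+\zeta^2-\zeta\min\{w,\,2+\delta^2/2\}} .
\]
It equals $\ys$ with overwhelming probability.

Fix a measurement method and its random seed. Measuring $H$ is equivalent to measuring $W$.
Let $S_t$ be the component of $M_t$ orthogonal to $M_1,\dots,M_{t-1}$, rescaled so that
$\norm{S_t}_F^2=2/m$, and let $\xi_t=\frac m2\innr{S_t,W}$. If the component vanishes, let
$S_t=0$ and let $\xi_t$ be an extra independent standard normal. Write $\F_t$ for the
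$\sigma$-field generated by $\xi_1,\dots,\xi_t$, and $\E_t$ for expectation given $\F_t$. Then
$S_t$ is $\F_{t-1}$-measurable, and $\xi_t$ is a standard normal independent of $\F_{t-1}$.
The only further property of the method that we use is the orthogonality of the $S_t$.

\begin{lemma}[Measurement budget]\label{lem:budget}
For every realization, every $t\le T$, all $u,w\in\R^m$ and every linear map
$\mathcal L:\R^{m\times m}\to\R^m$,
\begin{align}
\sum_{r\le t}\innr{w,S_ru}^2&\le\frac1m\big(\norm w^2\norm u^2+\innr{w,u}^2\big),\label{b1}\\
\sum_{r\le t}\norm{S_ru}^2&\le\Big(1+\frac1m\Big)\norm u^2,\label{b2}\\
\sum_{r\le t}\norm{\mathcal L(S_r)}^2&\le\frac2m\sum_{j,k}\norm{\mathcal L(e_je_k^\top)}^2.\label{b3}
\end{align}
Equality holds in \eqref{b1} if $wu^\top+uw^\top$ lies in the span of $S_1,\dots,S_t$.
\end{lemma}

In mean square, the best estimate of $v$ after $t$ steps is the posterior mean $\E_tv$. It
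appears to be a complicated function of the answers. We show that, for any choice of
measurements, it stays close to the explicit sequence
\begin{equation}\label{rec}
u_0=b,\qquad u_t=u_{t-1}+\zeta\,\xi_t\,S_tu_{t-1}.
\end{equation}

\begin{lemma}[Posterior recursion]\label{lem:posterior}
For every measurement method, $\E\norm{\E_Tv-u_T}^2\le C\beta^2/\delta$.
\end{lemma}

\begin{remark}
The derivative of $v$ in the direction $S_t$ is typically $\zeta GS_tv$, and \eqref{rec}
replaces $G$ by $I$ in this expression. The matrix $G$ is far from $I$. However,
$\E_TG-I$ has Frobenius norm bounded independently of $m$, so the method has learned about $G$
in only a few directions. By \eqref{b3}, orthogonal measurements can use these directions only
a few times. The resulting error is fed back through the recursion with gain about $\zeta<1$,
because the constant in \eqref{b2} is essentially $1$.
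\end{remark}

By Lemma~\ref{lem:posterior}, the squared error that remains after $T$ steps is close to
$\nu-\norm{u_T}^2$. So we need to know how quickly $\norm{u_t}^2$ can grow. Define
\begin{equation}\label{curve}
\cE_t=1\quad(t<0),\qquad \cE_t=\frac{\zeta^2}{m}\sum_{j=1}^m\cE_{t-j}\quad(t\ge0).
\end{equation}
Call a method \emph{cyclic} if $M_t=\frac12(e_{i_t}u_{t-1}^\top+u_{t-1}e_{i_t}^\top)$, where
$i_t\in\{1,\dots,m\}$ and $i_t\equiv t\pmod m$.

\begin{lemma}[Delay inequality]\label{lem:delay}
For every measurement method,
\[
\E\big(\norm{u_T}^2-\nu(1-\cE_T)\big)_+\le C\beta/\delta .
\]
For the cyclic method, the same bound holds for $\E\big|\norm{u_T}^2-\nu(1-\cE_T)\big|$.
\end{lemma}

\begin{remark}
This lemma is the source of the factor $m$. Step $t$ moves $u$ along the single vector
$S_tu_{t-1}$. By \eqref{b1}, the squared movements along any one direction add up to at most
about $\norm u^2/m$, where $u$ is the iterate at the last time that direction was used. The
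last $j$ steps span at most $j$ directions. Hence there is an orthonormal basis whose $j$th
vector has been idle for at least $j-1$ steps. Summing over this basis produces the average in
\eqref{curve}.
\end{remark}

\section{Quadratic Objectives with Linear Measurements}\label{sec:quad}

We first consider \eqref{quad} with the random matrix \eqref{hard}, and then pass to the worst
case. The proofs for this section are in Appendix~\ref{app:quad}.

\subsection{The Optimal Error Curve}

\begin{theorem}\label{thm:curve}
Let $m\ge1$, $T\ge0$ and $\zeta\in(0,1)$, and let $H$ be given by \eqref{hard}. The output of
every measurement method with budget $T$ satisfies
\begin{equation}\label{main}
\E\big(\cE_T-\err(\hat y)\big)_+\le C\beta .
\end{equation}
\end{theorem}

By Markov's inequality, $\err(\hat y)\ge\cE_T/2$ except with probability $C\beta/\cE_T$. The
sequence $\cE_t$ decays geometrically, at a rate that can be read off from \eqref{curve}.

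\begin{proposition}[Rate]\label{prop:rate}
Let $\gamma_m>0$ solve $\frac{\zeta^2}m\sum_{j=1}^me^{\gamma j/m}=1$. Then
$\gamma_m\le4\log\frac1\zeta$, and for all $t\ge0$,
\[
\zeta^{4(t/m+1)}\le e^{-\gamma_m(t/m+1)}\le\cE_t\le e^{-\gamma_mt/m}.
\]
As $m\to\infty$, $\gamma_m$ tends to the positive root of $\zeta^2(e^\gamma-1)=\gamma$. This
root equals $(4-o(1))\log\frac1\zeta$ as $\zeta\to1$.
\end{proposition}

\subsubsection{The Tightness of \eqref{main}}

Algorithm~\ref{alg} writes out the cyclic method. Each of its queries is equivalent to one
partial derivative of the objective in \eqref{quad}. The next proposition shows that these
simple queries do as well as arbitrary linear measurements.

\begin{algorithm}[t]
\caption{Cyclic posterior tracking}\label{alg}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\begin{algorithmic}[1]
\REQUIRE Parameter $\zeta\in(0,1)$, unit vector $u_0=b$ and budget $T$.
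\FOR{$t=1,\dots,T$}
\STATE Query $\innr{M_t,H}=\innr{e_{i_t},Hu_{t-1}}$, where $i_t\equiv t\pmod m$.
\STATE Orthogonalize $M_t$ against $M_1,\dots,M_{t-1}$ to get $S_t$, and compute $\xi_t$ from
the answers so far.
\STATE $u_t=u_{t-1}+\zeta\xi_tS_tu_{t-1}$.
\ENDFOR
\ENSURE $u_T$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}[Attainment]\label{prop:tight}
In the setting of Theorem~\ref{thm:curve}, Algorithm~\ref{alg} satisfies
\[
\E\min\{1,|\err(u_T)-\cE_T|\}\le C\beta .
\]
\end{proposition}

The Chebyshev iteration gains a factor $\zeta^2$ per $m$ measurements. For $\zeta$ close to
$1$, the best possible gain is about $\zeta^4$. So on this distribution, the freedom to adapt
after every number is worth a factor $2$ in the limit $\zeta\to1$, and no more. The same
factor is familiar from Young's analysis of successive over-relaxation for consistently
ordered matrices \cite{Young}.

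\subsection{Worst-Case Complexity}

\begin{theorem}\label{thm:quad}
There is an absolute constant $C_0$ with the following property. Let $Q\ge16$,
$\epsilon\in(0,\frac12]$ and $m\ge C_0Q^6\epsilon^{-3}$, and let $b$ be a unit vector. There
is a distribution on positive definite $m\times m$ matrices of condition number at most $Q$
under which every measurement method with budget
\[
T\le\frac18\,m\,(\sqrt Q-2)\log\frac1\epsilon
\]
has $\err(\hat y)\ge\epsilon/32$ with probability at least $0.9$.
\end{theorem}

Given the ends of the spectrum, the Chebyshev iteration reaches error $\epsilon$ with
$m\lceil\frac14\sqrt Q\log\frac4\epsilon\rceil$ measurements. Theorem~\ref{thm:quad} is
therefore tight up to a factor that tends to $2$ as $Q\to\infty$ and $\epsilon\to0$.

\begin{remark}
A function value, a partial derivative and a directional derivative of \eqref{quad} are each
one linear measurement of $H$. A full gradient can be recovered from $O(m)$ queries of any of
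these types. In the range of Theorem~\ref{thm:quad}, and for $\epsilon$ below a small
constant, the randomized complexity of minimizing a quadratic with any of these oracles is
thus $\Theta(m\sqrt Q\log\frac1\epsilon)$. In particular, the extra factor $m$ paid by
accelerated derivative-free methods \cite{NS} is unavoidable even for noiseless quadratics.
\end{remark}

\section{Finite-Sum Objectives with Linear Predictors}\label{sec:sum}

We return to \eqref{prob}. The hard data sets have Gram matrix $H-\lambda I$ for a suitable
$\lambda$, so that a vector method becomes a measurement method. The proofs for this section
are in Appendix~\ref{app:sum}.

\subsection{Ridge Regression}

Here $\phi_i(z)=\frac12(z-b_i)^2$ with known labels $b_i$. Put
\[
m=\min\{n,d\},\qquad p=\lfloor n/m\rfloor,\qquad Q=p\kappa/n .
\]
If $d\ge n$, then $Q=\kappa/n$ and $m\sqrt Q=\sqrt{n\kappa}$. In all cases
$m\sqrt Q\ge\sqrt{m\kappa/2}$.

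\begin{theorem}\label{thm:ridge}
There is an absolute constant $C_0$ with the following property. Suppose that $Q\ge2000$,
$\epsilon\in(0,\frac12]$ and $m\ge C_0Q^6\epsilon^{-3}$. There is a distribution on ridge
regression problems with $n$ samples in $\R^d$ and $L/\mu=\kappa$ under which every vector
method with budget
\[
T\le\frac16\,m\sqrt Q\,\log\frac1\epsilon
\]
satisfies, with probability at least $0.9$,
\[
\norm{\hat x-\xs}^2\ge\frac{\epsilon}{300\sqrt Q}\,\norm{\xs}^2 .
\]
\end{theorem}

For $d\ge n$, the theorem says that the relative squared error after $T$ inner products is at
least a constant times $\sqrt{n/\kappa}\,\exp(-6T/\sqrt{n\kappa})$, as long as the size
condition holds. In comparison, BS-Point-SAGA needs the $n$ norms $\norm{a_i}$ and then one
inner product per iteration. By Theorem~3 of \cite{ZSC} and its proof, its Lyapunov function
contracts in expectation by $(1+1/q)^{-2}$ per iteration, with $q<2n+\sqrt{n\kappa}$. For
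large $\kappa/n$, the two exponents differ by a factor $3+o(1)$.

As a concrete case, let $d\ge n$ and $2000n\le\kappa\le n^{1.16}$, and apply the theorem with
$\epsilon=n^{-0.01}$. For large $n$, reaching $\norm{\hat x-\xs}^2\le\norm{\xs}^2/n$ with
probability $\frac23$ then takes $\Theta(\sqrt{n\kappa}\log n)$ inner products.

\begin{remark}
For $d<n$ the lower bound is $\Omega(\sqrt{d\kappa})$ per digit. Up to logarithms, this
agrees with the second term in the bound $\widetilde O(n+\sqrt{d\kappa})$ of \cite{AKKLNS}.
\end{remark}

\subsection{Logistic Regression}

Here $\phi_i(z)=\log(1+e^{-z})$, with the labels absorbed into the data. If almost every
sample appears with both labels, the minimizer is close to $0$, where the loss is nearly
quadratic. The lower bound then carries over.

\begin{proposition}\label{prop:logistic}
For $n\ge3$, Theorem~\ref{thm:ridge} also holds for logistic regression, with
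\[
m=\min\{\lfloor(n-1)/2\rfloor,d\},\qquad p=\lfloor(n-1)/(2m)\rfloor,\qquad Q=2p\kappa/n .
\]
\end{proposition}

Again $m\sqrt Q$ is of order $\sqrt{\min\{n,d\}\kappa}$.

\section{Conclusion}

We showed that the accelerated rate $\sqrt{n\kappa}$ is optimal for high-dimensional linear
models when cost is measured in inner products, although $O(n)$ oracle calls reveal these
problems. The proof describes the posterior mean of the solution of a Gaussian linear system
under arbitrary adaptive measurements. It gives the optimal error curve for that system, and
it gives tight bounds for coordinate and derivative-free methods on quadratics.

The results have three limitations. First, they need $m\ge C_0Q^6\epsilon^{-3}$, which for
$d\ge n$ restricts $\kappa$ to at most about $n^{7/6}$. Some restriction is necessary, because
$n(n+1)/2$ inner products determine the problem. We have not proved the bound in the remaining
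range up to $\kappa\approx n^3$. Second, a vector method cannot read individual coordinates of
the data. Theorem~\ref{thm:ridge} therefore says nothing about algorithms such as fast matrix
multiplication. Third, the constant is exact only for the distribution \eqref{hard}, and only
for the number of queries, since Algorithm~\ref{alg} is not designed to run quickly. In the
worst case, gaps of a factor $2$ for \eqref{quad} and a factor $3$ for ridge regression
remain.

\newpage
\appendix

\section{Technical lemmas with proofs}\label{app:lemmas}

Throughout this appendix $\beta\le c_0$. Taking $c_0$ small, we have $m\ge100\,\delta^{-10}$
and $1+s\le m$. We also use $\frac1{2\delta}\le\nu\le\frac1\delta$. For a random vector $X$ we
write $\norm X_{L^2}=(\E\norm X^2)^{1/2}$.

\subsection{Standard facts}

We use the following published results.
\begin{itemize}
\item[(F1)] Let $\xi$ be a standard normal vector and let $h$ be a real $\ell$-Lipschitz
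function. Then $\mathrm{Var}\,h(\xi)\le\E\norm{\nabla h(\xi)}^2\le\ell^2$ and
$\Pb(h(\xi)\ge\E h(\xi)+z)\le e^{-z^2/(2\ell^2)}$ for $z\ge0$
\cite[Theorems 3.20 and 5.6]{BLM}.
\item[(F2)] $\Pb(\norm W\ge2+z)\le2e^{-mz^2/4}$ for $z\ge0$ \cite[Theorem II.11]{DaS}.
\item[(F3)] The expected empirical distribution function of the eigenvalues of $W$ is
uniformly within $Cm^{-1/2}$ of the distribution function of the semicircle law $\sigma$ on
$[-2,2]$ \cite[Theorem 8.2]{BS}.
\item[(F4)] A square-integrable real martingale with $Z_0=0$ satisfies
$\E\max_{t\le T}|Z_t|\le C\,\E\big(\sum_{t\le T}\E_{t-1}(Z_t-Z_{t-1})^2\big)^{1/2}$ \cite{BG}.
\end{itemize}

The matrix $\sqrt{m/2}\,W$ is a standard normal vector in the Euclidean space of symmetric
matrices, and its components in orthogonal subspaces are independent. Induction on $t$ then
shows that $\xi_t$ is a standard normal independent of $\F_{t-1}$, and that
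\begin{equation}\label{cond}
W=\sum_{r\le t}\xi_rS_r+W_t^\perp .
\end{equation}
Here, given $\F_t$, the matrix $\sqrt{m/2}\,W_t^\perp$ is standard normal on the orthogonal
complement of $S_1,\dots,S_t$.

Let $\Omega=\{\norm W<2+m^{-1/4}\}$ and $\ell=4\delta^{-4}\sqrt{2/m}$. Then $\ell\le1$ and
$\ell\le C\beta\delta$. By (F2), $\Pb(\Omega^c)\le2e^{-\sqrt m/4}$.

\begin{lemma}[Truncated inverse]\label{lem:G}
The following statements hold.
\begin{itemize}
\item[(i)] $\norm G\le2\delta^{-2}$, and $W\mapsto G$ is $4\delta^{-4}$-Lipschitz for
$\norm\cdot_F$. Given $\F_t$, every real $1$-Lipschitz function of $G$ has variance at most
$\ell^2$. The function may depend on $\F_t$.
\item[(ii)] On $\Omega$ we have $G=H^{-1}$, and the derivative of $v$ with respect to $W$ in a
symmetric direction $S$ is $\partial_Sv=\zeta GSv$.
\item[(iii)] $\E G=\bar gI$ with $|\bar g-1|\le C\delta^{-2}m^{-1/2}$. Moreover,
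$\E(\norm v-\sqrt\nu)^2\le C\ell^2$ and $\Pb(\norm v^2>C/\delta)\le e^{-cm^{1/5}}$.
\end{itemize}
\end{lemma}

\begin{proof}
The denominator of $g$ is at least $\delta^2/2$. So $0<g\le2\delta^{-2}$, and $g$ is
$4\delta^{-4}$-Lipschitz. If symmetric matrices $X,X'$ have orthonormal eigenvectors
$x_i,x_j'$ with eigenvalues $\lambda_i,\lambda_j'$, then
\[
\norm{g(X)-g(X')}_F^2=\sum_{i,j}\big(g(\lambda_i)-g(\lambda'_j)\big)^2\innr{x_i,x'_j}^2 .
\]
Comparing with the same identity for the identity function gives the Lipschitz bound for $G$.
The variance bound follows from \eqref{cond} and (F1). This proves (i).

The set $\Omega$ is open, and $m^{-1/4}\le\delta^2/2$, so the truncation is inactive on
$\Omega$. Differentiating $H^{-1}b$ gives (ii).

By orthogonal invariance, $\E G$ and $\E G^2$ are multiples of $I$. On $[-2,2]$ we have
$g(w)=\sum_{k\ge0}\zeta^kU_k(w/2)$, where the Chebyshev polynomials of the second kind
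$U_k(w/2)$ are orthonormal for $\sigma$. Hence $\int g\,d\sigma=1$ and
$\int g^2d\sigma=\nu$. The functions $g$ and $g^2$ are monotone, with total variation at most
$2\delta^{-2}$ and $4\delta^{-4}$. Integration by parts and (F3) give the bound on $\bar g$,
and also $|\E\norm v^2-\nu|\le C\ell$.

For any random variable $D\ge0$ with $\bar D=(\E D^2)^{1/2}<\infty$,
\begin{equation}\label{rms}
\E(D-\bar D)^2=2\bar D(\bar D-\E D)\le2\,\mathrm{Var}\,D .
\end{equation}
Applying this to $D=\norm v$ and using $\nu\ge1$ yields
$\E(\norm v-\sqrt\nu)^2\le C\ell^2$. In particular $\E\norm v^2\le C/\delta$. Finally, (F1)
gives $\Pb(\norm v\ge\E\norm v+1)\le e^{-m\delta^8/64}$, and $m\delta^8\ge m^{1/5}$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:budget}}

The nonzero matrices among $\sqrt{m/2}\,S_r$ are orthonormal. By Bessel's inequality,
$\sum_{r\le t}\innr{S_r,B}^2\le\frac2m\norm B_F^2$ for every matrix $B$, with equality if $B$
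is in their span. Take $B=\frac12(wu^\top+uw^\top)$, for which
$\norm B_F^2=\frac12(\norm w^2\norm u^2+\innr{w,u}^2)$. This gives \eqref{b1} and its equality
case. Summing \eqref{b1} over $w=e_1,\dots,e_m$ gives \eqref{b2}. Applying Bessel's inequality
to each coordinate of $\mathcal L$ gives \eqref{b3}. \qed

\medskip
We record a consequence. Let $(X_t)$ be a square-integrable martingale in $\R^m$. Since $S_t$
is $\F_{t-1}$-measurable, $S_tX_{t-1}=\E_{t-1}[S_tX_T]$. Jensen's inequality and \eqref{b2}
give
\begin{equation}\label{gain}
\sum_{t=1}^T\E\norm{S_tX_{t-1}}^2\le\E\sum_{t=1}^T\norm{S_tX_T}^2
\le\Big(1+\frac1m\Big)\E\norm{X_T}^2 .
\end{equation}
The sequence $(u_t)$ is a martingale. All its moments are finite, because
$\norm{u_t}\le\prod_{r\le t}(1+|\xi_r|)$. Moreover,
$\E\norm{u_T}^2=1+\zeta^2\sum_t\E\norm{S_tu_{t-1}}^2$. Since
$\zeta^2(1+1/m)\le1-\delta/2$, inequality \eqref{gain} yields
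\begin{equation}\label{usize}
\E\norm{u_T}^2\le2/\delta .
\end{equation}

\subsection{Proof of Lemma \ref{lem:posterior}}

Put $v_t=\E_tv$, $\Delta_t=v_t-u_t$ and $Y=G-I$. The sequence $(\Delta_t)$ is a martingale,
and $\norm{\Delta_0}=|\bar g-1|\le C\delta^{-2}m^{-1/2}$.

\paragraph{Step 1: the increments.}
Condition on $\F_{t-1}$. By \eqref{cond} and \eqref{rec}, $\Delta_t$ is a Lipschitz function
of $\xi_t$, with derivative $\E_t[\partial_{S_t}v]-\zeta S_tu_{t-1}$ almost everywhere. This
derivative is the sum of the four terms
\[
D^1_t=\zeta S_t\Delta_{t-1},\quad
D^2_t=\zeta S_t(v_t-v_{t-1}),\quad
D^3_t=\E_t[\partial_{S_t}v-\zeta GS_tv],\quad
D^4_t=\zeta\,\E_t[YS_tv].
\]
Let $N_k=(\sum_{t=1}^T\E\norm{D^k_t}^2)^{1/2}$. Apply the variance bound in (F1) to each
coordinate of $\Delta_t$, and sum over $t$. Martingale increments are orthogonal, so the
triangle inequality gives
\begin{equation}\label{four}
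\norm{\Delta_T}_{L^2}\le\norm{\Delta_0}+N_1+N_2+N_3+N_4 .
\end{equation}

\paragraph{Step 2: the first three terms.}
By \eqref{gain},
\[
N_1\le\zeta\sqrt{1+1/m}\,\norm{\Delta_T}_{L^2}\le(1-\delta/2)\norm{\Delta_T}_{L^2}.
\]
Since $\norm{S_t}^2\le2/m$, we have $N_2^2\le\frac2m\E\norm v^2\le C/(\delta m)$. By
Lemma~\ref{lem:G}, the vector $\partial_{S_t}v-\zeta GS_tv$ vanishes on $\Omega$ and has norm
at most $2\ell$ elsewhere. Hence $N_3^2\le4T\ell^2\,\Pb(\Omega^c)\le C\delta^{-8}s/m$.

\paragraph{Step 3: the last term.}
Define the $\F_T$-measurable linear map $\mathcal L(S)=\E_T[YSv]$. Since $S_t$ is
$\F_T$-measurable, $\E_t[YS_tv]=\E_t[\mathcal L(S_t)]$. Write $v^{(k)}$ for the $k$th
coordinate of $v$. Jensen's inequality and \eqref{b3} give
\[
N_4^2\le\E\sum_{t=1}^T\norm{\mathcal L(S_t)}^2
\le\frac2m\,\E\sum_{k=1}^m\norm{\E_T[v^{(k)}Y]}_F^2 .
\]
For any matrix $B$ with $\norm B_F=1$, Lemma~\ref{lem:G}(i) shows that
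$\E_T\innr{B,Y}^2\le\Lambda$, where $\Lambda=\norm{\E_TY}_F^2+\ell^2$. By the Cauchy--Schwarz
inequality,
\[
\norm{\E_T[v^{(k)}Y]}_F^2=\sup_{\norm B_F=1}\big(\E_T[v^{(k)}\innr{B,Y}]\big)^2
\le\Lambda\,\E_T(v^{(k)})^2 .
\]
Therefore $N_4^2\le\frac2m\E[\Lambda\norm v^2]$.

Given $\F_{t-1}$, the matrix $\E_tY$ is an $\ell$-Lipschitz function of $\xi_t$ for
$\norm\cdot_F$. Applying (F1) to each entry and summing over $t$, we obtain
\[
\E\Lambda\le m(\bar g-1)^2+(T+1)\ell^2\le C\delta^{-8}(1+s).
\]
We always have $\Lambda\norm v^2\le Cm\delta^{-8}\le Cm^2$. Splitting on the event
$\norm v^2\le C/\delta$ from Lemma~\ref{lem:G}(iii) gives
\[
N_4^2\le\frac Cm\Big(\delta^{-9}(1+s)+m^2e^{-cm^{1/5}}\Big)\le C\delta^{-9}\,\frac{1+s}m .
\]

Insert these bounds in \eqref{four} and move the bound on $N_1$ to the left. The result is
\[
\E\norm{\Delta_T}^2\le C\delta^{-11}(1+s)/m\le C\beta^2/\delta ,
\]
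which is the claim. \qed

\subsection{Proof of Lemma \ref{lem:delay}}\label{app:delay}

For $T=0$ we have $\norm{u_0}^2=1=\nu(1-\cE_0)$, so let $T\ge1$. Put $q_t=S_tu_{t-1}$, and let
$P_t$ be the matrix with columns $q_1,\dots,q_t$. Set $u_t=0$ for $t<0$ and $q_t=0$ for
$t\le0$. Expanding the square in \eqref{rec} gives, for $0\le t\le T$,
\begin{equation}\label{energy}
\norm{u_t}^2=1+\zeta^2\norm{P_t}_F^2+Z_t,\qquad
Z_t=\sum_{r=1}^t\Big(2\zeta\xi_r\innr{u_{r-1},q_r}+\zeta^2(\xi_r^2-1)\norm{q_r}^2\Big).
\end{equation}
The sequence $(Z_t)$ is a martingale.

\paragraph{Step 1: two control variables.}
For an integer interval $\mathcal I\subseteq[0,T]$, let
$u_{\mathcal I}=\sum_{t\in\mathcal I}(u_t-u_{t-1})$. All sums over $\mathcal I$ below run
over the dyadic intervals $\{j2^k,\dots,(j+1)2^k-1\}$ contained in $[0,T]$. Let
$J=2\lceil\log_2(T+2)\rceil\le C\log(2m)$. Every integer interval in $[0,T]$ is a disjoint
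union of at most $J$ dyadic intervals, and every integer lies in at most $J$ of them. Define
\[
U^2=J\sum_{\mathcal I}\norm{u_{\mathcal I}}^2,\qquad
\rho^2=J\sum_{r=1}^T\ \sum_{\mathcal I\subseteq[r,T]}\norm{S_ru_{\mathcal I}}^2,\qquad
\eta=\rho+\frac U{\sqrt m}.
\]
By the Cauchy--Schwarz inequality, $\norm{u_t}\le U$ for all $t\le T$. By orthogonality of
increments and \eqref{usize}, $\E U^2\le2J^2/\delta$.

If $\mathcal I\subseteq[r,T]$, then $S_r$ is determined before any increment in $\mathcal I$.
Orthogonality of increments and Jensen's inequality give
\[
\E\norm{S_ru_{\mathcal I}}^2=\zeta^2\sum_{t\in\mathcal I}\E\norm{S_rS_tu_{t-1}}^2
\le\sum_{t\in\mathcal I}\E\norm{S_rS_tu_T}^2 .
\]
Applying \eqref{b3} to $\mathcal L(S)=S_rSu_T$ shows that
\[
\sum_{t\le T}\norm{S_rS_tu_T}^2\le\frac2m\norm{S_r}_F^2\norm{u_T}^2\le\frac4{m^2}\norm{u_T}^2 .
\]
So $\E\rho^2\le4J^2Tm^{-2}\E\norm{u_T}^2$, and therefore
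\begin{equation}\label{eta}
\E U^2\le\frac{CJ^2}\delta,\qquad \E\eta^2\le\frac{CJ^2(1+s)}{\delta m}.
\end{equation}

\paragraph{Step 2: movement along orthonormal directions.}
Fix a realization. Let $(w_j)$ be any orthonormal family, and let $k_j\le T-1$ be any
integers. Define $A,B\ge0$ by
\[
A^2=\sum_j\ \sum_{1\le r\le k_j+1}\innr{w_j,q_r}^2,\qquad
B^2=\sum_j\ \sum_{1\le r\le k_j+1}\innr{w_j,S_ru_{k_j}}^2 .
\]
For $1\le r\le k_j+1$ we have $S_ru_{k_j}-q_r=S_ru_{[r,k_j]}$, where the interval may be
empty. Splitting $[r,k_j]$ into dyadic intervals gives
\[
\innr{w_j,S_ru_{k_j}-q_r}^2\le J\sum_{\mathcal I\subseteq[r,T]}\innr{w_j,S_ru_{\mathcal I}}^2 .
\]
Summing over $j$ and $r$ and using orthonormality, we get $|A-B|\le\rho$. The same splitting
shows that $\sum_j\innr{w_j,u_{k_j}}^2\le U^2$. By \eqref{b1},
$B^2\le\frac1m\sum_j\norm{u_{k_j}}^2+U^2/m$. Hence
\begin{equation}\label{dir}
A\le\Big(\frac1m\sum_j\norm{u_{k_j}}^2\Big)^{1/2}+\eta .
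\end{equation}
Taking a single unit vector and $k_1=T-1$ gives $\norm{P_T}\le2\eta$.

\paragraph{Step 3: the choice of basis.}
Fix $0\le t\le T$ and put $h_t=\frac1m\sum_{j=1}^m\norm{u_{t-j}}^2$, so that $h_t\le U^2$. A QR
factorization of the matrix with columns $q_t,q_{t-1},\dots,q_{t-m+1}$ provides an orthonormal
basis $w_1,\dots,w_m$ in which $w_j$ is orthogonal to the $j-1$ vectors $q_t,\dots,q_{t-j+2}$.
With $k_j=t-j$ we then have $A=\norm{P_t}_F$. By \eqref{dir},
\begin{equation}\label{upper}
\norm{P_t}_F^2\le h_t+2U\eta+\eta^2 .
\end{equation}
For the cyclic method, also consider $w_j=e_{i_{t-j+1}}$ with $k_j=t-j$. These are $m$
distinct basis vectors, so $\norm{P_t}_F\ge A$. If $k_j\ge0$, then
$w_ju_{k_j}^\top+u_{k_j}w_j^\top=2M_{k_j+1}$ lies in the span of $S_1,\dots,S_{k_j+1}$. The
equality case of \eqref{b1} gives $B^2\ge h_t$. Since $A\ge B-\rho$,
\begin{equation}\label{lower}
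\norm{P_t}_F^2\ge h_t-2U\eta\qquad\text{for the cyclic method.}
\end{equation}

\paragraph{Step 4: the martingale term.}
We have $\E_{r-1}(Z_r-Z_{r-1})^2\le4\innr{u_{r-1},q_r}^2+2\norm{q_r}^4$. Moreover,
\[
\sum_r\innr{u_{r-1},q_r}^2\le J\sum_{\mathcal I}\norm{P_T^\top u_{\mathcal I}}^2\le\norm{P_T}^2U^2,
\qquad \sum_r\norm{q_r}^4\le\norm{P_T}^2\norm{P_T}_F^2 .
\]
So (F4) and $\norm{P_T}\le2\eta$ give $\E\max_t|Z_t|\le C\,\E[\eta(U+\norm{P_T}_F)]$. By
\eqref{gain} and \eqref{usize}, $\E\norm{P_T}_F^2\le C/\delta$. Let
$R=2U\eta+\eta^2+\max_t|Z_t|$. The Cauchy--Schwarz inequality and \eqref{eta} yield
\[
\E R\le\frac{CJ^2}{\delta}\sqrt{\frac{1+s}m}\le C\beta .
\]

\paragraph{Step 5: comparison with the recurrence.}
By \eqref{energy} and \eqref{upper}, $\norm{u_t}^2\le1+\zeta^2h_t+R$ for $0\le t\le T$. By
\eqref{curve}, the numbers $\psi_t=\nu(1-\cE_t)$ vanish for $t<0$ and satisfy
$\psi_t=1+\frac{\zeta^2}m\sum_{j=1}^m\psi_{t-j}$ for $t\ge0$. So
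$X=\max_{t\le T}(\norm{u_t}^2-\psi_t)_+$ obeys $X\le\zeta^2X+R$. Thus $X\le R/\delta$, which
proves the first claim. For the cyclic method, \eqref{lower} gives
$\norm{u_t}^2\ge1+\zeta^2h_t-R$. The same argument then bounds
$\max_{t\le T}(\psi_t-\norm{u_t}^2)_+$ by $R/\delta$. \qed

\section{Proofs for Section \ref{sec:quad}}\label{app:quad}

\subsection{Proof of Theorem \ref{thm:curve} and Proposition \ref{prop:tight}}

Both expectations are at most $1$, so we may assume $\beta\le c_0$. It suffices to prove the
bounds for a fixed seed. Write $X\approx X'$ if $\E|X-X'|\le C\beta/\delta$.

Lemma~\ref{lem:G}(iii) and the Cauchy--Schwarz inequality give $\norm v^2\approx\nu$, and
hence $\E_T\norm v^2\approx\nu$. Lemma~\ref{lem:posterior} and \eqref{usize} give
$\norm{\E_Tv}^2\approx\norm{u_T}^2$. So the posterior variance
\[
V=\E_T\norm{v-\E_Tv}^2=\E_T\norm v^2-\norm{\E_Tv}^2
\]
satisfies $V\approx\nu-\norm{u_T}^2$. By Lemma~\ref{lem:delay},
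\begin{equation}\label{var}
\E(\nu\cE_T-V)_+\le C\beta/\delta,\qquad\text{and}\quad V\approx\nu\cE_T\ \text{ for the cyclic method.}
\end{equation}

The output $\hat y$ is $\F_T$-measurable. Let $D=\norm{\hat y-v}$ and
$\bar D=(\E_TD^2)^{1/2}$. Then $\bar D^2=V+\norm{\hat y-\E_Tv}^2\ge V$. By
Lemma~\ref{lem:G}(i) and the conditional form of \eqref{rms}, $\E(D-\bar D)^2\le2\ell^2$.
Since $D\ge\sqrt V-|D-\bar D|$, we have $D^2\ge V-2\sqrt V\,|D-\bar D|$. Together with
$\E V\le C/\delta$, \eqref{var} and $\norm v^2\approx\nu$, this gives
\begin{equation}\label{abs}
\E\big(\cE_T\norm v^2-D^2\big)_+\le C\beta/\delta .
\end{equation}

Let $\Omega'=\Omega\cap\{\norm v^2\ge\nu/2\}$. By Markov's inequality and (F2), its complement
has probability at most $C\beta$. On $\Omega'$ we have $v=\ys$ and
$\norm v^2\ge1/(4\delta)$, so
\[
(\cE_T-\err(\hat y))_+\le4\delta\big(\cE_T\norm v^2-D^2\big)_+ .
\]
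Outside $\Omega'$ the left side is at most $1$. Now \eqref{abs} proves
Theorem~\ref{thm:curve}.

For Algorithm~\ref{alg}, $\hat y=u_T$, and Lemma~\ref{lem:posterior} gives
$\bar D^2\approx V$. In particular $\E\bar D^2\le C/\delta$, so $D^2\approx\bar D^2$. By
\eqref{var}, $D^2\approx\nu\cE_T\approx\cE_T\norm v^2$. Dividing by $\norm v^2$ on $\Omega'$
as above proves Proposition~\ref{prop:tight}. \qed

\subsection{Proof of Proposition \ref{prop:rate}}

The left side of the equation for $\gamma_m$ increases from $\zeta^2$ to $\infty$ as $\gamma$
runs over $[0,\infty)$, so there is a unique positive root. Jensen's inequality gives
$1\ge\zeta^2e^{\gamma_m/2}$, that is, $\gamma_m\le4\log\frac1\zeta$.

The sequences $e^{-\gamma_m(t/m+1)}$ and $e^{-\gamma_mt/m}$ satisfy the recurrence in
\eqref{curve}. For $-m\le t<0$ the first is at most $1$ and the second is at least $1$. The
recurrence has positive coefficients, so the bounds on $\cE_t$ follow by induction.

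The average $\frac1m\sum_je^{\gamma j/m}$ is a Riemann sum for $(e^\gamma-1)/\gamma$, and both
are strictly increasing in $\gamma$. This gives the limit of $\gamma_m$. The last claim
follows from $\log\frac{e^\gamma-1}\gamma=\frac\gamma2+O(\gamma^2)$ as $\gamma\to0$. \qed

\subsection{Proof of Theorem \ref{thm:quad}}

We start with an estimate that is also used in Appendix~\ref{app:sum}. Suppose that
$\delta\ge Q^{-1/2}$, $\epsilon\le\frac12$, $T\le m\sqrt Q\log\frac1\epsilon$ and
$m\ge C_0Q^6\epsilon^{-3}$ with $C_0\ge1$. Then
\[
\frac\beta\epsilon\le C\,Q^{11/4}\,\frac{\sqrt{\log(1/\epsilon)}}{\epsilon}\,\frac{\log^2(2m)}{\sqrt m}
\le C\,(Q^6\epsilon^{-3})^{11/24}\,\frac{\log^2(2m)}{\sqrt m}\le C\,\frac{\log^2(2m)}{m^{1/24}} .
\]
The right side is as small as we wish when $C_0$ is large. By Theorem~\ref{thm:curve} and
Markov's inequality,
\begin{equation}\label{markov}
\cE_T\ge\epsilon/16\quad\Longrightarrow\quad\Pb\big(\err(\hat y)<\cE_T/2\big)\le0.01 .
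\end{equation}

Now take $\delta=2/\sqrt Q\le\frac12$. On $\Omega$,
\[
\lambda_{\max}(H)\le(2-\delta)^2+m^{-1/4}\le4-3\delta+m^{-1/4},\qquad
Q\,\lambda_{\min}(H)\ge4-Qm^{-1/4}.
\]
Since $m\ge Q^6$, we have $(Q+1)m^{-1/4}\le3\delta$. So on $\Omega$ the matrix $H$ is positive
definite with condition number at most $Q$. We use the law of $H$ conditioned on $\Omega$. A
method for this law extends to all matrices, by acting arbitrarily on answers that cannot
occur under it.

We have $4\log\frac1\zeta\le\frac{4\delta}{1-\delta}=\frac8{\sqrt Q-2}$. By
Proposition~\ref{prop:rate}, $\cE_T\ge\zeta^4\epsilon\ge\epsilon/16$. Since
$\Pb(\Omega)\ge\frac12$, \eqref{markov} shows that the conditional probability of
$\err(\hat y)<\epsilon/32$ is at most $0.02$. \qed

\section{Proofs for Section \ref{sec:sum}}\label{app:sum}

\subsection{Proof of Theorem \ref{thm:ridge}}

Set $L=2$, $\mu=2/\kappa$, $\lambda=2/Q$ and $\delta=1.45/\sqrt Q$. Then $\delta\le1/30$ and
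$\lambda=n\mu/p\ge\mu$. Let $H$ be given by \eqref{hard}, fix a unit vector $b\in\R^m$, and
put $K=H-\lambda I$.

\paragraph{A good event.}
Let $\Omega''$ be the event that $\Omega$ holds and
\[
\max_iH_{ii}\le2,\qquad \innr{b,\ys}\le2,\qquad \norm{\ys}^2\ge\frac1{4\delta}.
\]
The first condition holds when all $|W_{ii}|\le\delta$, which fails with probability at most
$2me^{-m\delta^2/4}$. By Lemma~\ref{lem:G} and Chebyshev's inequality, the probability that
$\Omega$ holds and one of the other two conditions fails is at most $C\ell^2$. So
$\Pb(\Omega'')\ge\frac12$ when $C_0$ is large. We condition on $\Omega''$. On this event,
\[
K\succeq(\delta^2-m^{-1/4}-\lambda)I=\Big(\frac{0.1025}Q-m^{-1/4}\Big)I\succeq\frac1{10Q}I .
\]

\paragraph{The instance.}
Let $A\in\R^{m\times d}$ be $K^{1/2}$ padded with zero columns, so that $AA^\top=K$. The data
set contains $p$ copies of the $i$th row of $A$ with label $b_i$, for each $i\le m$. The
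remaining $n-pm$ samples are zero. Each component is $2$-smooth, because
$K_{ii}+\mu\le H_{ii}\le2$. The objective is
$\frac p{2n}(\norm{Ax-b}^2+\lambda\norm x^2)$, so
\[
\xs=A^\top(K+\lambda I)^{-1}b=A^\top\ys,\qquad
\norm{\xs}^2=\innr{\ys,K\ys}\le\innr{b,\ys}\le2 .
\]

\paragraph{The simulation.}
Every register of a vector method equals $A^\top y$ for a vector $y\in\R^m$ that can be
computed from the seed and the earlier answers. The inner product of two registers is
\[
\innr{A^\top y,A^\top y'}=\innr{y,Hy'}-\lambda\innr{y,y'},
\]
which takes one measurement of $H$. So a vector method with budget $T$ defines a measurement
method with the same budget, whose output satisfies $\hat x=A^\top\hat y$. We extend it
arbitrarily to answers that cannot occur on $\Omega''$.

\paragraph{The bound.}
We have $4\log\frac1\zeta\le\frac{4\delta}{1-\delta}\le\frac6{\sqrt Q}$ and $\zeta^4\ge0.8$.
By Proposition~\ref{prop:rate}, $\cE_T\ge0.8\epsilon$. By \eqref{markov},
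$\err(\hat y)\ge0.4\epsilon$ with conditional probability at least $0.98$. In that case
\begin{equation}\label{final}
\frac{\norm{A^\top(\hat y-\ys)}^2}{\norm{A^\top\ys}^2}
\ge\frac12\cdot\frac1{10Q}\cdot0.4\epsilon\cdot\frac1{4\delta}=\frac\epsilon{290\sqrt Q},
\end{equation}
which proves the theorem. \qed

\subsection{Proof of Proposition \ref{prop:logistic}}

Define $L,\mu,\lambda,\delta,\Omega''$ and $A$ as in the previous proof, with the new values
of $m$ and $Q$. Now $\lambda=n\mu/(2p)\ge\mu$. For each row $a$ of $A$, the data set contains
$p$ copies of $2a$ and $p$ copies of $-2a$. It also contains the vector $\tau A^\top b$, where
$\tau>0$ is small and deterministic. The remaining $n-2pm-1\ge0$ samples are zero. The
logistic loss has second derivative at most $\frac14$, and $\norm A\le3$ on $\Omega''$. So all
components are $2$-smooth for small $\tau$.

For $\phi(z)=\log(1+e^{-z})$ we have $\phi'(2z)-\phi'(-2z)=\tanh z$. With $\tanh$ applied to
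each coordinate, the minimizer $\xs_\tau$ therefore satisfies
\[
A^\top\tanh(A\xs_\tau)+\lambda\xs_\tau
=\frac\tau{2p}\cdot\frac{A^\top b}{1+\exp(\tau\innr{A^\top b,\xs_\tau})}.
\]
Below, $O(\cdot)$ refers to $\tau\to0$ with all other parameters fixed, uniformly on
$\Omega''$. Strong convexity gives $\norm{\xs_\tau}\le\norm{\nabla f(0)}/\mu=O(\tau)$. Hence
$(A^\top A+\lambda I)\xs_\tau=\frac\tau{4p}A^\top b+O(\tau^3)$, which means
\[
\frac{4p}\tau\,\xs_\tau=A^\top\ys+O(\tau^2).
\]

Every sample is a known combination of the rows of $A$, so the simulation applies unchanged.
Write the output as $\hat x=\frac\tau{4p}A^\top\hat y$. Then \eqref{final} holds with
conditional probability at least $0.98$. On $\Omega''$ we have
$\norm{A^\top\ys}^2\ge1/(40Q\delta)$. So for a small enough $\tau$, which does not depend on
the method, \eqref{final} implies
$\norm{\hat x-\xs_\tau}^2\ge\frac\epsilon{300\sqrt Q}\norm{\xs_\tau}^2$. \qed

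\end{document}
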